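# On Lag-optimal Cooperative Nonstochastic Multi-armed Bandits: One Policy Sequence for All Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative nonstochastic bandits in which a center learns from $n$ agents and everyone copies the center's policy after a lag. Known regret bounds for this protocol grow linearly with the lag. Slowing the center down helps distant agents only at the expense of nearby ones. We show that this conflict can be removed. One policy sequence gives regret $O(\sqrt{KT/n}+\sqrt{(D+1)T\log K})$, up to lower-order terms, to every agent whose lag is at most $D$, simultaneously for all $D$. Lags may vary adversarially and need not be observed, provided that no agent returns to an older policy. The rate is optimal for copying agents, even if the center is tuned to one known lag. We also determine the price of returning to older policies: it is the square root of the logarithm of the number of rollbacks.

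## 1 Introduction

Imitation is the simplest way to share what has been learned in a network. One agent runs a learning algorithm, and the others use the last decision rule that has reached them. In a nonstochastic environment a stale rule can be a bad one, and the agents hold rules of very different ages.

We consider the nonstochastic bandit problem with $K$ arms and horizon $T$ on a communication graph with delays, introduced by Cesa-Bianchi et al. (2019). Bar-On and Mansour (2019) obtained individual regret bounds by letting each agent copy a nearby center. Yi and Vojnović (2023) let the centers run follow-the-regularized-leader (FTRL). For a common edge delay $d$, they proved that agent $v$ with center $C(v)$ has regret
$$O\Big(\sqrt{KT/|\mathcal N(v)|}+d\log(K)\sqrt{|\mathcal N(C(v))|\,T}\Big),$$
where $\mathcal N(v)$ is the closed neighborhood of $v$. Their second algorithm scales as $\sqrt d$, but controls only the average regret. They asked whether the best dependence on $K$ and on $d$ can be achieved together, and how heterogeneous delays affect individual regret.

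Heterogeneity creates a conflict. With learning rate $\eta$, an agent at lag $D$ pays about $1/\eta+\eta DT$. A nearby agent needs $\eta\approx T^{-1/2}$, a distant one needs $\eta\approx(DT)^{-1/2}$, and both copy the same sequence. In this work we construct a sequence that serves all of them optimally.

### 1.1 Summary of our contributions

Suppose that the center uses the samples of $n$ agents. Our algorithm gives regret
$$O\Big(\sqrt{KT/n}+\sqrt{(D+1)T\log K}\Big)$$
to every agent whose policy is at most $D$ steps old and who never returns to an older one (Theorem 3.1, omitting lower-order terms). The algorithm does not know $D$. The lags may change at every step and may depend on the entire loss sequence.

The result is new already for $n=1$. It gives a minimax-optimal bandit algorithm whose actions, replayed $D$ steps late, attain the minimax rate of bandits with delay $D$. This holds for all $D$ up to $T/\mathrm{polylog}(KT)$ at once (Corollary 3.2). No fixed learning rate achieves this (Proposition 4.1).

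In a network with heterogeneous, time-varying delays, each agent pays only for the delays at its center and along its own route. For a common edge delay, every agent has regret $O(\sqrt{KT/|\mathcal N(v)|}+\sqrt{dT\log K})$ (Corollary 3.3). This answers the two questions above for center-based protocols, with the original message format.

If an agent may roll back past the same policy $h$ times, the delay term is multiplied by a factor of order $\sqrt{\log h}$, up to an explicit saturation point. We prove that every algorithm that is optimal for constant lags pays this factor (Theorem 4.2).

The main idea is that stale copies are hurt only when the losses have trends, and a center can profit from trends. Our center bets on them and uses the profit to pay for halving its learning rate.

### 1.2 Related work

For one learner with feedback delay $D$, the minimax regret is of order $\sqrt{DT\log K}$ with full information (Weinberger and Ordentlich, 2002). With bandit feedback it is of order $\sqrt{KT}+\sqrt{DT\log K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Several algorithms adapt to delays that are unknown in advance (Zimmert and Seldin, 2020; Hsieh et al., 2022; Qiu et al., 2026a). They adapt to the one delay sequence that they experience. Our sequence must be good under all delay sequences at once, without observing them. Qiu et al. (2026b) obtain near-optimal rates in a different model, where losses vary across agents.

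Our construction borrows several tools.

- The hybrid regularizer is that of Zimmert and Seldin (2020), written in the potential form of Audibert and Bubeck (2009).
- Paying for a later phase with earlier negative regret goes back to Even-Dar et al. (2008). Hu et al. (2026) use it in delayed bandits.
- Our trend statistics are the stop operators of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). The bets resemble functionally generated portfolios (Fernholz, 2002), and their weights are mixed as in Herbster and Warmuth (1998).
- Lemma 3.6 adapts the inequality of Young (1936), in the multiscale form of Łochowski (2015).

### 1.3 Organization of the paper

Section 2 defines copying protocols. Section 3 gives the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 some open questions. All proofs are in the appendix.

## 2 Problem formulation

An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$, with $K,T\ge2$. At step $t$, each agent $v$ draws an arm $I_t(v)$ from a distribution $p_t^v$, independently of the other agents given the past. It observes $\ell_t(I_t(v))$ and sends $\langle v,t,I_t(v),\ell_t(I_t(v)),p_t^v\rangle$ to its neighbors.

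In a *copying protocol*, a center computes distributions $p_1,p_2,\dots$, where $p_t$ depends on the messages of steps $1,\dots,t-1$ from a set $\mathcal S$ of $n$ *samplers*. Every agent, including the center and the samplers, plays $p_t^v=p_{\sigma(t)}$ for its own *schedule* $\sigma$, with $1\le\sigma(t)\le t$. The value $\sigma(t)$ may depend on all the losses and on the draws before step $t$. The agent's individual regret is
$$R_T(\sigma)=\mathbb E\sum_{t=1}^T\langle p_{\sigma(t)},\ell_t\rangle-\min_i\sum_{t=1}^T\ell_t(i).$$

For integers $D\ge0$ and $h\ge1$, we call $\sigma$ a *$(D,h)$-schedule* if, almost surely,
$$t-\sigma(t)\le D\ \text{ for all }t,\qquad \#\{t:\sigma(t+1)\le s<\sigma(t)\}\le h-1\ \text{ for all }s.$$
Thus $h=1$ means that $\sigma$ is nondecreasing. This covers constant lags, batched updates and outages. It also covers arbitrary message delays when overtaken messages are discarded.

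The center knows $T$ and a bound $\tau\ge0$ on the lags of its samplers. It knows nothing about the other agents.

**Additional notation.** Let $\kappa=1+\log K$. The letters $C,c$ denote positive universal constants, and $\mathbb E_t$ is expectation given the draws before step $t$. Scalar functions, products and inequalities act on vectors coordinatewise. For an interval $E$ of steps, let $\mathrm{TV}_E(x)=\sum_{t,t+1\in E}\|x_{t+1}-x_t\|_1$.

## 3 Algorithm and regret upper bounds

### 3.1 A trend-following follow-the-regularized-leader algorithm

Fix a parameter
$$\rho\ \ge\ \rho_{\min}:=\sqrt{KT/n}+\sqrt{\kappa T}+64(\tau+1)\kappa^2 .$$
If $\rho>T/4$, uniform play satisfies all our bounds, so assume $\rho\le T/4$. Set
$$\rho_k=2^k\rho,\qquad \zeta_k=\kappa/\rho_k,\qquad \lambda_j=\rho_j/T\quad(0\le j\le J),$$
where $J$ is the largest index with $\lambda_J\le1/4$. Epoch $k$ uses the learning rate $\zeta_k$, and the $\lambda_j$ are the scales at which trends are measured. Let $\pi_k$ be the distribution on scales with $\pi_k(j)=2^{-(j-k)-2}$ for $k\le j<J$ and all remaining mass on $J$. In particular $\pi_k(J)\ge1/2$.

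The regularizer is $\sum_i f(y_i)$, where $f(s)=s\log s-4\kappa\sqrt{s/K}$. Let $\omega=(f')^{-1}:\mathbb R\to(0,\infty)$. For $\phi,g\in\mathbb R^K$, define
$$P(\phi,g)=\omega(\phi)+\omega'(\phi)\Big(g-\frac{\langle\omega'(\phi),g\rangle}{\|\omega'(\phi)\|_1}\mathbf 1\Big).$$
The first term is the FTRL distribution. The second is a bet in direction $g$, with total mass zero.

The state consists of a vector $\phi_t$, trends $g_t^j\in[-\lambda_j,\lambda_j]^K$, and a distribution $w_t$ on scales. We write
$$y_t=\omega(\phi_t),\quad a_t=\omega'(\phi_t),\quad \beta_t^j=\phi_t-g_t^j,\quad \|x\|_t=\sum_i a_t(i)|x(i)|.$$
For any function $x_t$ of the state, $x_t^+$ is its value after the update of step $t$ and before any restart. We put $\Delta x_t=x_t^+-x_t$.

> **Algorithm 1: Trend-following FTRL (TFTRL)**
>
> Start epoch $0$ with $w_1=\pi_0$. At the first step $t_k$ of epoch $k$, set $\phi_{t_k}=f'(1/K)\mathbf 1$ and $g^j_{t_k}=0$ for all $j$. At each step $t$ of epoch $k$:
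>
> 1. Output $p_t=P(\phi_t,\bar g_t)$, where $\bar g_t=\sum_jw_t(j)g_t^j$.
> 2. If $t<t_k+\tau$, call the step *idle* and set $z_t=0$. Otherwise set
> $$z_t(i)=\frac{\zeta_k}{n}\sum_{v\in\mathcal S}\frac{\ell_t(i)\,\mathbb I\{I_t(v)=i\}}{p_t^v(i)}.$$
> 3. Set $\phi_t^+=\phi_t-z_t+\mu_t\mathbf 1$, with $\mu_t$ chosen so that $\|\omega(\phi_t^+)\|_1=1$.
> 4. Let $g_t^{j+}$ be $g_t^j+\Delta\phi_t$, clipped to $[-\lambda_j,\lambda_j]^K$.
> 5. Set $\gamma_t(j)=\frac{\lambda_j}{3}\|\Delta\beta_t^j\|_t$, $\ \psi_t=\log\sum_jw_t(j)e^{\gamma_t(j)}$, and $w_t^+(j)=w_t(j)e^{\gamma_t(j)-\psi_t}$.
> 6. If $\sum_{s=t_k}^t\psi_s<24\kappa$, keep the updated state. Otherwise start epoch $k+1$ with $w_{t+1}=(w_t^++\pi_{k+1})/2$.

Since $\omega'\le\omega$ and $|\bar g_t|\le1/4$, the vector $p_t$ is a distribution with $p_t\ge y_t/2$. Let $E_k$ be the set of steps of epoch $k$, which is empty if that epoch is never reached.

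### 3.2 Individual regret upper bound

**Theorem 3.1.** *For every $D\ge0$, $h\ge1$ and every $(D,h)$-schedule $\sigma$, Algorithm 1 satisfies*
$$R_T(\sigma)\le C\left(\rho+\sqrt{D\kappa T\,\log\Big(2+\min\Big\{h,\frac{D\kappa T}{\rho^2}\Big\}\Big)}+D\kappa\log(2+D)\right).$$
*In particular, if $\sigma$ is nondecreasing and $D\kappa\log^2(2+D)\le T$, then $R_T(\sigma)\le C(\rho+\sqrt{D\kappa T})$.*

Take $n=1$, $\tau=0$ and $\rho=\rho_{\min}=O(\sqrt{KT})$. For a schedule fixed in advance, $\mathbb E\,\ell_t(I_{\sigma(t)})=\mathbb E\langle p_{\sigma(t)},\ell_t\rangle$, so copying actions is enough.

**Corollary 3.2.** *There is a single-agent bandit algorithm whose actions $I_1,\dots,I_T$ satisfy*
$$\mathbb E\sum_t\ell_t(I_{\sigma(t)})-\min_i\sum_t\ell_t(i)\le C\big(\sqrt{KT}+\sqrt{DT\log K}\big)$$
*for every $D$ with $D\kappa\log^2(2+D)\le T$ and every deterministic $(D,1)$-schedule $\sigma$.*

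For general graphs we use the partition of Bar-On and Mansour (2019, Theorem 8). Their result applies to any connected graph and any integer $K'\ge2$, which enters only as a cap on degrees. It partitions the graph into connected components, each containing a center and all its neighbors. An agent $v$ that is $r(v)$ hops from its center $C(v)$ within its component satisfies
$$e^{-r(v)/6}\min\{|\mathcal N(C(v))|,K'\}\ge e^{-1}\min\{|\mathcal N(v)|,K'\}.\tag{1}$$

Each center runs Algorithm 1 with $\rho=\rho_{\min}$, uses its closed neighborhood as samplers, and plays the newest $p_s$ it can compute. Every other agent plays the distribution with the latest time stamp received from its parent in a breadth-first tree of the component. Until a message arrives, it plays uniformly.

**Corollary 3.3.** *Suppose that messages on edge $e$ have arbitrary delays, fixed in advance and bounded by $d_e\ge1$. Each center knows only the largest $d_e$ among its own edges. Let $D_v$ be this number for $C(v)$, plus the sum of $d_e+1$ over the route from $C(v)$ to $v$.*

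*(a) With $K'=K$, every agent $v$ with $D_v\log^3(2KD_v)\le T$ has regret*
$$O\big(\sqrt{KT/|\mathcal N(v)|}+\sqrt{D_vT\log K}\big).$$

*(b) Suppose that $d_e=d$ for all $e$ and $T\ge d\log^4(2dK)$. With $K'=\lceil K/(d\kappa)\rceil+1$, every agent has regret*
$$O\big(\sqrt{KT/|\mathcal N(v)|}+\sqrt{dT\log K}\big).$$

The proof of Theorem 3.1 rests on three lemmas. The first says that slowing down costs nothing at lag zero.

**Lemma 3.4.** *For every arm $i$, $\ \mathbb E\sum_t(\langle p_t,\ell_t\rangle-\ell_t(i))\le26\rho$.*

The second says that within an epoch the policy can be tracked to accuracy $\lambda$ by a path of length about $\kappa/\lambda$. Brownian motion has this scaling. Here it holds on every loss sequence.

**Lemma 3.5.** *If $t,t+1\in E_k$, then $\|p_{t+1}-p_t\|_1\le C\zeta_k$. For each scale $j$, there are vectors $q_t^j$, determined before step $t$, with $|p_t-q_t^j|\le16\lambda_ja_t$. For all $k\le j$ and $r\ge1$, they satisfy*
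$$\sum_{k'=k}^{k+r-1}\Big(\mathrm{TV}_{E_{k'}}(q^j)+\sum_{t\in E_{k'}}\|\Delta\beta_t^j\|_t\Big)\le\frac{C}{\lambda_j}\Big(\kappa r+\log\frac1{\pi_k(j)}\Big).$$

Fix a $(D,h)$-schedule. Let $X_t=p_{\sigma(t)}-p_t$, and let $E_k'$ be $E_k$ without its first $D$ steps.

**Lemma 3.6.** *For all $k\le m\le J$,*
$$\mathbb E\sum_{t\in E_k'}\langle X_t,\ell_t\rangle\le Ch(m-k+1)^2\rho_k+\frac{CD}{\lambda_m}\Big(\kappa+\log\frac1{\pi_k(m)}\Big).$$

To see how these combine, let $k_*$ be the first epoch with $\rho_{k_*}\ge\sqrt{D\kappa T}$. From then on, the policy is slow enough for lag $D$. Bounding $\langle X_t,\ell_t\rangle$ by $\|X_t\|_1$ in all earlier epochs would lose a factor $\sqrt{k_*}$. Lemma 3.6 uses cancellation over time instead. For $h=1$ it charges about $(k_*-k)^2\rho_k$ to epoch $k$, and these charges sum to $O(\rho_{k_*})$.

## 4 Regret lower bounds

Our optimality claims concern copying agents. Some restriction is necessary, since an agent that ignores the network has regret $O(\sqrt{KT})$ whatever the delays. For this reason we do not use the lower bound of Yi and Vojnović (2023), which is stated for all algorithms.

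Both main terms in our bound are necessary, even when the lag is known. First, a learner that observes at most $M\le K$ losses per step has worst-case regret $\Omega(\sqrt{KT/M})$ for $T\ge K/M$ (Seldin et al., 2014). A copying agent is such a learner with $M=\min\{n+1,K\}$. Second, a learner with full information delayed by $D$ steps has worst-case regret $\Omega(\min\{T,\sqrt{(D+1)T\log K}\})$ (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2019).

The linear dependence on the lag in earlier bounds is real for fixed learning rates.

**Proposition 4.1.** *Let $K=2$ and $p_t(1)-p_t(2)=\varphi\big(\sum_{s<t}(\ell_s(2)-\ell_s(1))\big)$ with $\varphi$ nondecreasing. This includes full-information FTRL with any fixed regularizer and learning rate. Suppose that the regret at lag zero is always at most $R\le T/20$. Then the worst-case regret at any constant lag $1\le D\le R$ is at least $DT/(320R)$.*

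For example, with $R$ and $D$ of order $\sqrt T$, such an algorithm gives the lagging agent linear regret. Algorithm 1 gives it $O(T^{3/4})$.

Finally, the dependence on $h$ in Theorem 3.1 is tight.

**Theorem 4.2.** *Let $D\ge3$, $h\ge1$ and $b=\lceil D/(3h)\rceil$. Let each $p_t$ be any randomized function of $\ell_1,\dots,\ell_{t-1}$. Suppose that the schedule $\max\{1,t-b\}$ has regret at most $R$ on every loss sequence. Then there are a loss sequence and a deterministic $(D,h)$-schedule with*
$$R_T(\sigma)\ge c\min\Big\{T,\ \sqrt{D\kappa T\log\big(2+D\kappa T/R^2\big)}\Big\}.$$

If an algorithm has regret $R=O(\rho+\sqrt{b\kappa T})$ at the constant lag $b$, then $D\kappa T/R^2=\Omega(\min\{h,D\kappa T/\rho^2\})$. It therefore pays the middle term of Theorem 3.1, capped at $T$, even with full information.

## 5 Conclusion

One policy sequence can serve agents at very different lags, each at the best rate available to a copying agent. Unknown and time-varying delays cost only a constant factor. The logarithmic price arises only from returning to older policies.

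Three questions remain. The term $D\kappa\log(2+D)$ matters only when $D\kappa$ is within a factor $O(\log^2T)$ of $T$, and we do not know whether it can be removed. We also do not know whether the maximum lag can be replaced by the average lag at no cost. Finally, we have not addressed the question of Yi and Vojnović (2023) on algorithms without centers.

## Appendix

### A.1 Upper bounds

#### A.1.1 An auxiliary lemma

We have $f''(s)=1/s+\kappa K^{-1/2}s^{-3/2}$ and $0<-f'''(s)\le 3f''(s)/(2s)$. Since $\omega'=1/f''(\omega)$, it follows that
$$0<\omega'\le\omega,\qquad 0<\omega''\le\tfrac32\omega'.\tag{2}$$
So $\omega$ and $\omega'$ are increasing. Raising their argument by $x\ge0$ multiplies them by at most $e^x$ and $e^{3x/2}$, respectively.

By Cauchy–Schwarz, $1\le\|a_t\|_1\sum_iy_t(i)^2f''(y_t(i))\le(1+\kappa)\|a_t\|_1$. Also $a_t/y_t\le\sqrt{Ky_t}/\kappa$. Hence
$$\frac1{2\kappa}\le\|a_t\|_1\le1,\qquad\sum_i\frac{a_t(i)}{y_t(i)}\le\frac K\kappa.\tag{3}$$
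Let $\bar z_t=\langle a_t,z_t\rangle/\|a_t\|_1$ and $V_t=\langle a_t,z_t^2\rangle$.

**Lemma A.1.** *For $t\in E_k$:*

1. *$\langle a_t,z_t\rangle\le4\zeta_k$ and $0\le\mu_t\le\bar z_t\le1/(8(\tau+1))$.*
2. *$\|\Delta\phi_t\|_t\le8\zeta_k$, $\ \langle a_t,(\Delta\phi_t)^2\rangle\le V_t$, and $\mathbb E_t|\Delta\phi_t(i)|\le2\zeta_k$.*
3. *$\mathbb E_tV_t/\zeta_k\le5\rho/T$.*
4. *$\gamma_t(j),\psi_t\in[0,\zeta_k]$, $\ \frac34\psi_t\le\langle w_t,\gamma_t\rangle\le\psi_t$, and $\|\Delta w_t\|_1\le2\psi_t$.*

*Proof.* All claims are trivial at idle steps. We prove the first by induction on $t$. At a non-idle step, each sampler uses some $p_s$ with $t_k\le t-\tau\le s\le t$. By (2) and the induction hypothesis, $y_t\le e^{1/8}y_s\le4p_s$. Thus $\langle a_t,z_t\rangle\le\langle y_t,z_t\rangle\le4\zeta_k$. By (3), $\bar z_t\le8\kappa^2/\rho\le1/(8(\tau+1))$.

Since $z_t\ge0$, we have $\mu_t\ge0$. Convexity of $\omega$ gives $1\ge1+\langle a_t,\mu_t\mathbf 1-z_t\rangle$, that is, $\mu_t\le\bar z_t$.

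The second claim follows from $\Delta\phi_t=\mu_t\mathbf 1-z_t$, $\ 0\le\mu_t\le\bar z_t$ and $\mathbb E_tz_t=\zeta_k\ell_t$. For its middle part, note that $\mu\mapsto\langle a_t,(z_t-\mu\mathbf 1)^2\rangle$ decreases on $[0,\bar z_t]$.

The samplers draw independently, so $\mathbb E_tz_t(i)^2\le\zeta_k^2(1+4/(ny_t(i)))$. By (3), $\mathbb E_tV_t/\zeta_k\le(\kappa+4K/n)/\rho\le5\rho/T$.

Clipping gives $|\Delta\beta_t^j|\le|\Delta\phi_t|$ and $|\Delta g_t^j|\le|\Delta\phi_t|$. Hence $\gamma_t(j)\le8\zeta_k/12\le\zeta_k\le1/64$. The bounds on $\psi_t$ follow from Jensen's inequality and from $e^x\le1+\frac43x$ on $[0,1/64]$. Finally, $w_t^+\ge(1-\psi_t)w_t$ gives $\|\Delta w_t\|_1\le2\psi_t$. ∎

Write $\Psi_k=\sum_{t\in E_k}\psi_t$. By the last claim, $\Psi_k\le25\kappa$, and a completed epoch $k$ has at least $24\rho_k$ steps.

#### A.1.2 Proof of Lemma 3.4

Since $\mu_t\le1/8$, we have $\omega'\le\frac43a_t$ on the segment from $\phi_t$ to $\phi_t^+$.

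*Step 1: the FTRL part.* Let $F(y)=\sum_lf(y_l)$ on the nonnegative orthant. Its conjugate $F^*$ has gradient $\omega$. Put $U_t=F(e_i)+F^*(\phi_t)-\phi_t(i)$, which is nonnegative by Fenchel's inequality. At the start of an epoch, $U_t=F(e_i)-F(\mathbf 1/K)\le5\kappa$. Taylor's theorem gives
$$\Delta U_t\le\langle y_t-e_i,\Delta\phi_t\rangle+V_t=-\langle y_t-e_i,z_t\rangle+V_t.$$
Therefore
$$\sum_{t\in E_k}\langle y_t-e_i,z_t\rangle\le5\kappa+\sum_{t\in E_k}V_t.\tag{4}$$

*Step 2: the profit of one bet.* Let $u_t^j=P(\phi_t,g_t^j)-y_t$, and define
$$H(\phi,\beta)=\int_\beta^\phi(\xi-\beta)\,\omega'(\xi)\,d\xi,\qquad G_t(j)=\sum_lH(\phi_t(l),\beta_t^j(l)).$$
By (2), $0\le G_t(j)\le\frac12\lambda_j^2e^{3/8}\le1/16$. We claim that
$$-\langle u_t^j,z_t\rangle\ge\Delta G_t(j)+\gamma_t(j)-3V_t.\tag{5}$$

Drop the indices $t$ and $j$. By Taylor's theorem and (2), $\Delta y=a\,\Delta\phi+\epsilon$ with $0\le\epsilon\le a(\Delta\phi)^2$. Summing coordinates gives $(\bar z-\mu)\|a\|_1=\|\epsilon\|_1\le V$. Since $|g|\le1/4$,
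$$-\langle u,z\rangle=\langle g,a(\bar z\mathbf 1-z)\rangle=\langle g,\Delta y-\epsilon+(\bar z-\mu)a\rangle\ge\langle g,\Delta y\rangle-V/2.\tag{6}$$

Now fix one coordinate. For $s\in[0,1]$, let $\phi(s)=\phi+s\Delta\phi$, let $g(s)$ be $g+s\Delta\phi$ clipped to $[-\lambda,\lambda]$, and let $\beta(s)=\phi(s)-g(s)$. Differentiating $H$ along this path gives
$$\int_0^1 g(s)\,d\omega(\phi(s))=\Delta H+\int_0^1\big(\omega(\phi(s))-\omega(\beta(s))\big)\,d\beta(s).$$
The left side is at most $g\,\Delta y+\frac43a(\Delta\phi)^2$, because $|g(s)-g|\le|\Delta\phi|$.

The path $\beta(s)$ moves in the direction of $\Delta\phi$, and only while $g(s)=\lambda\,\mathrm{sign}(\Delta\phi)$. So the last integral is nonnegative. There are two cases.

- If $|\Delta\phi|\le1/4$, then $\omega'\ge e^{-3/4}a\ge a/3$ between $\beta(s)$ and $\phi(s)$. The integral is then at least $\frac\lambda3a|\Delta\beta|$.
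- If $|\Delta\phi|>1/4$, then $\frac\lambda3a|\Delta\beta|\le\frac13a(\Delta\phi)^2$.

In both cases, $g\,\Delta y\ge\Delta H+\frac\lambda3a|\Delta\beta|-\frac53a(\Delta\phi)^2$. Summing over coordinates and using (6) proves (5).

*Step 3: summing over scales and epochs.* We have $p_t-y_t=\sum_jw_t(j)u_t^j$ and $G_{t_k}=0$. Summation by parts gives
$$\sum_{t\in E_k}\langle w_t,\Delta G_t\rangle\ge-\frac1{16}\sum_{t\in E_k}\|\Delta w_t\|_1\ge-\frac{\Psi_k}8.$$
With (5) and Lemma A.1(4), this yields $\sum_{E_k}\langle p_t-y_t,z_t\rangle\le-\Psi_k/2+3\sum_{E_k}V_t$. Add (4), divide by $\zeta_k$, and use $\tau\le\rho_k$:
$$\tau+\sum_{t\in E_k}\langle p_t-e_i,z_t/\zeta_k\rangle\le\Big(6-\frac{\Psi_k}{2\kappa}\Big)\rho_k+4\sum_{t\in E_k}\frac{V_t}{\zeta_k}.$$

The first term on the right is at most $-6\rho_k$ for a completed epoch, and at most $6\rho_k$ for the last epoch. These terms sum to at most $6\rho$ on every sample path. Now sum over epochs and take expectations. The left side bounds the regret, since $\tau$ covers the idle steps and $\mathbb E_tz_t/\zeta_k=\ell_t$ at the others. By Lemma A.1(3), the right side is at most $6\rho+20\rho$. ∎

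#### A.1.3 Proof of Lemma 3.5

We first bound the derivative of $P$ along a path $(\phi,g)$ with $|g|\le1/2$. Let $\theta=\langle\omega',g\rangle/\|\omega'\|_1$ and $\nu=\omega''\dot\phi\,(g-\theta\mathbf 1)+\omega'\dot g$. Then
$$\dot P=\omega'\dot\phi+\nu-\omega'\,\frac{\langle\nu,\mathbf 1\rangle}{\|\omega'\|_1}.$$
With $x=|\dot\phi|+|\dot g|$, (2) gives $|\nu|\le\frac32\omega'x$. Hence $|\dot P|\le4\|x\|_\infty\,\omega'$ and $\|\dot P\|_1\le4\langle\omega',x\rangle$.

On every segment used below, the first argument of $P$ is at most $\phi_t+3/8$, so $\omega'\le2a_t$. Thus
$$|\dot P|\le8\|x\|_\infty\,a_t,\qquad\|\dot P\|_1\le8\|x\|_t.\tag{7}$$

Since $\|\Delta\bar g_t\|_t\le\|\Delta\phi_t\|_t+\|\Delta w_t\|_1/4$, inequality (7) and Lemma A.1 give $\|\Delta p_t\|_1\le C\zeta_k$.

Next define
$$\tilde g_t^j=\sum_{l>j}w_t(l)(\beta_t^j-\beta_t^l),\qquad q_t^j=P(\beta_t^j,\tilde g_t^j).$$
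Because $\beta^j-\beta^l=g^l-g^j$, we have $|\tilde g_t^j|\le1/2$ and $|\bar g_t-\tilde g_t^j|\le\lambda_j$. Also $|\phi_t-\beta_t^j|\le\lambda_j$. So (7) gives $|p_t-q_t^j|\le16\lambda_ja_t$. It also gives
$$\|\Delta q_t^j\|_1\le8\Big(2\|\Delta\beta_t^j\|_t+\sum_{l>j}w_t(l)\|\Delta\beta_t^l\|_t+\tfrac12\|\Delta w_t\|_1\Big)\le\frac{48(\gamma_t(j)+\psi_t)}{\lambda_j}.$$
The last step uses $\|\Delta\beta_t^l\|_t=3\gamma_t(l)/\lambda_l$ and Lemma A.1(4).

It remains to sum over the steps of epochs $k,\dots,k+r-1$. The weight $w(j)$ starts at no less than $\pi_k(j)/2$. It is multiplied by $e^{\gamma_t(j)-\psi_t}$ at each step, loses at most a factor $2$ at each restart, and never exceeds $1$. Hence
$$\sum_t\gamma_t(j)\le\sum_t\psi_t+r\log2+\log\frac1{\pi_k(j)}.$$
Since $\sum_t\psi_t\le25\kappa r$, the lemma follows. ∎

#### A.1.4 Proof of Lemma 3.6

Write $E=E_k$, $E'=E_k'$ and $\Lambda=\kappa(m-k+1)$. The schedule maps $E'$ into $E$. A pair $(s,s+1)$ lies in $[\sigma(t),t]$ for at most $D$ values of $t$, and $\sigma$ crosses it at most $2h-1$ times. So every sequence $x$ satisfies
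$$\sum_{t\in E'}\|x_{\sigma(t)}-x_t\|_1\le D\,\mathrm{TV}_E(x),\qquad \mathrm{TV}_{E'}(x\circ\sigma)\le2h\,\mathrm{TV}_E(x).\tag{8}$$
For $k\le j\le m$, Lemma 3.5 gives
$$\mathrm{TV}_E(q^j)+\sum_{t\in E}\|\Delta\beta_t^j\|_t\le C\Lambda/\lambda_j.\tag{9}$$

*Step 1: removing the coarse part.* Let $\alpha_t=\omega'(\beta_t^m)$. By (2), $\frac23a_t\le\alpha_t\le\frac32a_t$ and $\|\Delta\alpha_t\|_1\le3\|\Delta\beta_t^m\|_t$. For $t\in E'$, define
$$\chi_t=\min\{1,\alpha_t/\alpha_{\sigma(t)}\},\qquad Z_t=\chi_t\,(p_{\sigma(t)}-q^m_{\sigma(t)})-(p_t-q_t^m).$$
The factor $\chi_t$ damps arms whose weight has dropped since step $\sigma(t)$. We have
$$X_t-Z_t=q^m_{\sigma(t)}-q_t^m+(1-\chi_t)(p_{\sigma(t)}-q^m_{\sigma(t)}).$$
Since $|p-q^m|\le4a\le6\alpha$, the last term is at most $6|\alpha_{\sigma(t)}-\alpha_t|$ in absolute value. By (8) and Lemma 3.5,
$$\sum_{t\in E'}\|X_t-Z_t\|_1\le\frac{CD}{\lambda_m}\Big(\kappa+\log\frac1{\pi_k(m)}\Big).\tag{10}$$

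The event $\{t\in E'\}$ and the vectors $X_t,Z_t$ are determined before the draws of step $t$. At an idle step of $E'$, both policies are uniform, so $X_t=0$. At the other steps, $\mathbb E_t\langle X_t,\Delta\phi_t\rangle=-\zeta_k\langle X_t,\ell_t\rangle$, because $\langle X_t,\mathbf 1\rangle=0$. Lemma A.1(2) therefore gives
$$\mathbb E\sum_{E'}\langle X_t,\ell_t\rangle\le\frac1{\zeta_k}\mathbb E\Big|\sum_{E'}\langle Z_t,\Delta\phi_t\rangle\Big|+2\,\mathbb E\sum_{E'}\|X_t-Z_t\|_1.\tag{11}$$

*Step 2: approximating $Z$ at each scale.* For $k\le j\le m$, define $Z_t^j$ like $Z_t$, with $q^j$ in place of $p$. Then $Z^m=0$ and $\|Z_t^j\|_1\le16$. Since $\chi_ta_{\sigma(t)}\le\frac94a_t$,
$$|Z_t-Z_t^j|\le C\lambda_ja_t.\tag{12}$$

Moreover, $|q^j-q^m|\le12\alpha$. The map $(e,\alpha,\alpha')\mapsto e\min\{1,\alpha'/\alpha\}$ is $12$-Lipschitz in the $\ell_1$ norm on the convex set $\{\alpha,\alpha'>0,\ |e|\le12\alpha\}$. Hence (8) and (9) give
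$$\mathrm{TV}_{E'}(Z^j)\le Ch\big(\mathrm{TV}_E(q^j)+\mathrm{TV}_E(q^m)+\mathrm{TV}_E(\alpha)\big)\le Ch\Lambda/\lambda_j.\tag{13}$$

*Step 3: summation by parts at each scale.* Put $\eta^k=g^k$, and $\eta^j=g^j-g^{j-1}$ for $k<j\le m$. Then
$$\phi=\beta^m+\sum_{j=k}^m\eta^j,\qquad|\eta^j|\le2\lambda_j,\qquad\sum_{t\in E}\|\Delta\eta_t^j\|_t\le C\Lambda/\lambda_j.$$
For $j>k$, the last bound follows from $\eta^j=\beta^{j-1}-\beta^j$ and (9). For $j=k$, use $\eta^k=\phi-\beta^k$ and $\sum_E\|\Delta\phi_t\|_t\le8\zeta_kT=8\kappa/\lambda_k$.

Split $Z=(Z-Z^j)+Z^j$. Apply (12) to the first part, and summation by parts with (13) to the second:
$$\Big|\sum_{E'}\langle Z_t,\Delta\eta_t^j\rangle\Big|\le C\lambda_j\sum_E\|\Delta\eta_t^j\|_t+2\lambda_j\big(\mathrm{TV}_{E'}(Z^j)+32\big)\le Ch\Lambda.$$
Since $Z^m=0$, (12) and (9) also give $|\sum_{E'}\langle Z_t,\Delta\beta_t^m\rangle|\le C\Lambda$. Adding over scales,
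$$\Big|\sum_{E'}\langle Z_t,\Delta\phi_t\rangle\Big|\le Ch\kappa(m-k+1)^2.$$
Substitute this and (10) into (11), and use $\kappa/\zeta_k=\rho_k$. ∎

#### A.1.5 Proof of Theorem 3.1

By Lemma 3.4, it suffices to bound $\mathbb E\sum_t\langle X_t,\ell_t\rangle$. Let $k_*$ be the least $k\ge0$ with $\rho_k^2\ge D\kappa T$, and write $\rho_*=\rho_{k_*}$. Either $k_*=0$ and $\rho_*=\rho$, or $\rho_*\le2\sqrt{D\kappa T}$. In both cases,
$$k_*\le C\log(2+D\kappa T/\rho^2)\le C\log(2+D).$$
If $k_*>J$, then $T<4\rho_*$ and the theorem is trivial. Otherwise put $r=\min\{k_*,\lceil2\log_2h\rceil\}$ and divide the steps into four groups.

*The first $D$ steps of each epoch.* A completed epoch $k$ has at least $24\rho_k$ steps, so there are at most $k_*+1+T/\rho_*$ epochs. These steps contribute at most $D(k_*+1)+\rho_*$.

*Steps in $E_k'$ with $k\ge k_*$.* Lemma 3.5 gives $\|X_t\|_1\le CD\kappa/\rho_*$. These steps contribute at most $C\rho_*$.

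*Steps in $E_k'$ with $k_*-r\le k<k_*$.* This group is empty unless $r\ge1$. Let $j=k_*+\lceil\frac12\log_2r\rceil$, so that $\sqrt r\rho_*\le\rho_j\le2\sqrt r\rho_*$. If $j>J$, the contribution is at most $T<4\rho_j$. Otherwise $\|X_t\|_1\le32\lambda_j+\|q^j_{\sigma(t)}-q_t^j\|_1$ and $\log(1/\pi_{k_*-r}(j))\le2r+2$. By (8) and Lemma 3.5, the contribution is at most
$$32\rho_j+CD\kappa rT/\rho_j\le C\sqrt r\,\rho_*.$$

*Steps in $E_k'$ with $k<k_*-r$.* This group is empty unless $r=\lceil2\log_2h\rceil$. Put $u=k_*-k$, and apply Lemma 3.6 with $m=\min\{J,k+2u\}$. If $m=J$, its second term is at most $CD\kappa$, because $\lambda_J>1/8$ and $\pi_k(J)\ge1/2$. Otherwise that term is at most $CuD\kappa T/\rho_{k+2u}\le Cu\rho_k$. The total contribution is at most
$$Ch\rho_*\sum_{u>r}u^22^{-u}+CD\kappa k_*\le Ch2^{-r/2}\rho_*+CD\kappa k_*\le C\rho_*+CD\kappa k_*.$$

Adding the four groups gives $C(1+\sqrt r)\rho_*+CD\kappa(k_*+1)$. Since $r\le C\log(2+\min\{h,D\kappa T/\rho^2\})$, and $r=0$ when $k_*=0$, this proves the theorem. ∎

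#### A.1.6 Proof of Corollary 3.3

A message sent at the end of step $s$ over edge $e$ can be used by step $s+d_e+1$. A center whose edges have delay at most $\bar d$ can therefore compute $p_{t-\bar d}$ by step $t$. Its neighbors have lag at most $\tau=2\bar d+1$. By induction along the tree, agent $v$ follows a $(D_v,1)$-schedule.

Let $M_v=\min\{|\mathcal N(v)|,K'\}$. By (1), the center of $v$ has $n\ge M_v/e$ samplers. Theorem 3.1 bounds the regret of $v$ by
$$C\Big(\sqrt{KT/M_v}+\sqrt{D_v\kappa T}+D_v\kappa\log(2KD_v)\Big).$$
In case (a), $K/M_v\le K/|\mathcal N(v)|+1$, and the assumption on $T$ absorbs the last term.

In case (b), (1) gives $r(v)\le6\log(eK'/M_v)$. Hence $D_v=O(d\kappa)$, so the last term is again absorbed. The same inequality gives $D_v\le13dK'/M_v$. The choice of $K'$ then yields
$$D_v\kappa\le13\big(K/|\mathcal N(v)|+2d\kappa\big),\qquad K/M_v\le K/|\mathcal N(v)|+d\kappa.$$
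Substituting these two bounds proves (b). ∎

### A.2 Lower bounds

#### A.2.1 Proof of Proposition 4.1

Use the losses $\ell_t=\frac12(1-\xi_t,1+\xi_t)$. Let $x_t$ be the difference between the two probabilities played at step $t$. Twice the regret equals $|\sum_t\xi_t|-\sum_t\xi_tx_t$.

Choose a multiple $L$ of $D$ in $[4R,5R]$. The sequence of $L$ ones followed by zeros gives $2R\ge L(1-\varphi(L))$, so $\varphi(L)\ge1/2$. Likewise $\varphi(-L)\le-1/2$. Thus some integer $s$ with $|s|\le L$ satisfies $\varphi(s+D)-\varphi(s)\ge D/(10R)$.

Move the running sum of $\xi$ to $s$ in $|s|$ steps. Then repeat the pattern of $D$ zeros, $D$ ones, $D$ zeros and $D$ minus ones, and pad with zeros. At least $T/(16D)$ full periods fit.

The lagging agent plays $\varphi(s)$ during the ones and $\varphi(s+D)$ during the minus ones. Each period therefore adds at least $D^2/(10R)$ to twice its regret. The initial steps contribute a nonnegative amount, and the claim follows. ∎

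#### A.2.2 Proof of Theorem 4.2

Put
$$m=\min\{\lfloor\log_2K\rfloor,\lfloor T/2\rfloor\},\qquad B=\min\{\lfloor D/3\rfloor,\lfloor T/(2m)\rfloor\},\qquad Y=\sqrt{BmT}.$$
Either $Y\ge T/2$ or $Y^2\ge cD\kappa T$. It therefore suffices to prove a lower bound of $c\min\{T,Y\sqrt{\log(2+Y/R)}\}$.

*The losses.* Label the arms by vectors $\nu(i)\in\{\pm1\}^m$, using every label. Step $t$ has an active coordinate $o_t$ and losses $\ell_t(i)=(1-\xi_t\nu_{o_t}(i))/2$. Let $S\in\mathbb R^m$ collect the sums of $\xi_t$ by coordinate. If $x_t$ is the mean of $\nu_{o_t}$ under the distribution played, then twice the regret is $\|S\|_1-\sum_t\xi_tx_t$.

Fix an integer $1\le L\le T/(2Bm)$, and let $M=\lfloor T/(2BmL)\rfloor$. Then
$$LBm\sqrt M\ge\sqrt L\,Y/2.\tag{14}$$
There are $L$ phases, followed by steps with $\xi_t=0$. Each phase has $M$ blocks of length $2B$ for each coordinate. A block of phase $j$ is built as follows.

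- In the first half, $\xi_t$ equals $2^{j-L}$ times one random sign.
- The second half is divided into at most $h$ pieces of length at most $b$. On each piece, $\xi_t$ equals one random sign.

All signs are independent and uniform.

*The policy must move.* From now on, let $x_t$ refer to the agent with constant lag $b$, averaged over the algorithm's randomness. It is a deterministic function of the losses before step $t-b$.

For a block starting at $s$, let $s'$ maximize $|x_{s'}-x_s|$ over the first half. Let $W_j$ be the expected sum of these maxima over the blocks of phase $j$.

The value $x_s$ is independent of the block's first sign. In a second half, each $x_t$ is independent of $\xi_t$. Hence phase $l$ contributes at most $2^{l-L}BW_l$ to $\mathbb E\sum_t\xi_tx_t$.

Now set $\xi_t=0$ after phase $j$. Khintchine's inequality, applied to the first-half signs of that phase, gives $\mathbb E\|S\|_1\ge2^{j-L}Bm\sqrt M/2$. The regret assumption then implies
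$$B\sum_{l\le j}2^{l-j}W_l\ge Bm\sqrt M/2-2^{L-j+1}R.$$
Summing over $j=1,\dots,L$ and using (14), we obtain
$$\frac B2\sum_lW_l\ge\frac{\sqrt L\,Y}{16}-2^{L-1}R.\tag{15}$$

*The schedule.* In the first half of a block, our agent uses the policy that the constant-lag agent uses at step $s$. On each piece of the second half, it uses that agent's policy from step $s$ or step $s'$, whichever makes $\xi_tx$ smaller.

This schedule is a deterministic function of the losses. Its lag is at most $2B-1+b\le D$. It moves backward at most $h-1$ times per block, and the backward moves of different blocks cross disjoint ranges. So it is a $(D,h)$-schedule.

For this agent, the mean of $\xi_tx$ is zero in a first half. At each step of a second half, its conditional mean is $-|x_{s'}-x_s|/2$. Averaging over the signs,
$$2\,\mathbb E R_T(\sigma)=\mathbb E\|S\|_1+\frac B2\sum_lW_l.$$

*The number of phases.* If $Y<32R$, take $L=1$. Then $\mathbb E\|S\|_1\ge Y/4$, which suffices. Otherwise take
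$$L=\Big\lfloor\min\Big\{\frac T{2Bm},\ \log_2\frac Y{16R}\Big\}\Big\rfloor\ge1.$$
Then $2^{L-1}R\le Y/32$, so (15) is at least $\sqrt L\,Y/32$. By the choice of $L$, either $\sqrt L\,Y\ge T/2$ or $L\ge c\log(2+Y/R)$. Some realization of the signs attains at least the average, which completes the proof. ∎
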